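# A Short Proof of Global PAC Bounds for Learning Discrete Time Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bazille, Genest, Jegourel and Sun proposed a stopping rule under which a Markov chain learned by Laplace smoothing is probably approximately correct for every CTL property. Their sample size per state is quadratic in a conditioning parameter $B$. We give a short proof of this guarantee, based on one telescoping sum and Ville's inequality, with a sample size linear in $B$. The proof never estimates an individual transition probability. The original theorem cannot be proved verbatim, because we show that it is false as printed, for two independent reasons. We therefore prove a corrected statement and compare its threshold with the printed one.

## 1 Introduction

The transition probabilities of a Discrete-Time Markov Chain (DTMC) often have to be learned from observed runs. Small errors on transitions can accumulate along a run, so a useful guarantee must concern the probabilities of temporal properties. The main result of Bazille, Genest, Jegourel and Sun [2, Theorem 6] is such a guarantee for Computation Tree Logic (CTL), when the support of the chain is known.

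Their argument estimates every transition with a sequential bound of Chen. It propagates the errors by an induction on powers of the transition matrix, and then extends the result from reachability to until properties. We avoid these steps by following one function, the logarithm of an affine function of the true probability of the property. Its increments have exponential mean one in the true chain, and they telescope along a run of the learned chain.

Our contributions are the following.

- In Section 4, we give two counterexamples to the printed theorem. Both its smoothing parameter and its sample threshold need a correction.
- In Section 5, we prove the corrected theorem for all chains and all CTL properties. It keeps the conditioning $B$, the constant $11/10$ and the logarithmic term $L$ of [2], and needs $(11/10)^2BL/(2\varepsilon^2)$ observations per state.
- In Section 6, we compare thresholds. The printed one has $B^2$ in place of $B$, but also a variance discount. We show that it is at least as large as ours outside an explicit list of cases.

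One case on that list contains our second counterexample. In the others we fall short of the printed threshold: we recover a variance discount only at the price of an additional logarithmic term.

## 2 Background

Let $A=(a_{ij})$ be the transition matrix of a DTMC on a set $S$ of $m$ states, with initial state $s_0$. The support of $A$ is known, and $k_i$ is the number of successors of $i$. A state is *stochastic* if $k_i\ge2$. We assume that there are $m_{\rm stoch}\geq1$ such states, since otherwise there is nothing to learn. Fix $\varepsilon,\delta\in(0,1)$ and let
$$L=\log(2m_{\rm stoch}/\delta).$$

### 2.1 Properties

As in [2], a *CTL property* $\varphi$ is a path formula $\mathbf X\varphi_1$, $\varphi_1\mathbf U\varphi_2$, $\mathbf F\varphi_1$ or $\mathbf G\varphi_1$, where $\varphi_1,\varphi_2$ are CTL state formulas over the state names. We write $\mathbb P^A_i(\varphi)$ for its probability from $i$, and $\gamma(A,\varphi)=\mathbb P^A_{s_0}(\varphi)$.

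The set of states satisfying a state formula depends only on the support. Moreover, $\mathbf F\varphi_1=\top\mathbf U\varphi_1$, and $\mathbf G\varphi_1$ is the complement of $\mathbf F\neg\varphi_1$. To compare two chains with the same support, it thus suffices to treat $\mathbf XS_2$ and $S_1\mathbf US_2$ for sets $S_1,S_2\subseteq S$.

### 2.2 Sampling and Laplace smoothing

Transitions are observed one at a time. The source $i$ may depend on the past. Given the past and the source, the target is drawn from row $i$ of $A$. This covers the scheme of [2], where each *trace* starts at $s_0$ and ends when a state is repeated.

At a given time, $n_{ij}$ is the number of observed transitions from $i$ to $j$. We let $n_i=\sum_jn_{ij}$ and $p_{ij}=n_{ij}/n_i$. Given offsets $\alpha_i>0$, which may depend on the data, the learned matrix $\hat A$ is
$$\hat a_{ij}=\frac{n_{ij}+\alpha_i}{n_i+k_i\alpha_i}\ \text{ if }a_{ij}>0,\qquad \hat a_{ij}=0\ \text{ otherwise.}$$
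We abbreviate $\gamma=\gamma(A,\varphi)$ and $\hat\gamma=\gamma(\hat A,\varphi)$.

### 2.3 Conditioning

For $T\subseteq S$, let $R_*(T)$ be the set of states outside $T$ from which $T$ is reachable. If this set is nonempty, let $\mathrm{Cond}^\ell_T$ be the minimum over $i\in R_*(T)$ of the probability that $\hat A$, started at $i$, leaves $R_*(T)$ within $\ell$ steps. Let $\ell_T$ be the least $\ell$ for which it is positive. The parameter of [2, Theorem 6] is
$$B=B(\hat A)=\max_{T:\,R_*(T)\neq\emptyset}\ \frac{\ell_T}{\mathrm{Cond}_T^{\ell_T}}\ \ge1 .$$
Cut a run of $\hat A$ into blocks of $\ell_T$ steps. From any state, the expected time to leave $R_*(T)$ is then at most
$$\ell_T\sum_{r\ge0}\bigl(1-\mathrm{Cond}_T^{\ell_T}\bigr)^r\le B.\tag{1}$$

### 2.4 Two classical inequalities

*Ville's inequality* [11] states that a nonnegative martingale starting at $1$ ever reaches a level $x>0$ with probability at most $1/x$.

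*Hoeffding's lemma* [5] states that, for $\gamma\in[0,1]$ and $\lambda\in\mathbb R$,
$$\log(1-\gamma+\gamma e^\lambda)\le\lambda\gamma+\lambda^2/8.\tag{2}$$
Indeed, the left side has value $0$ and slope $\gamma$ at $\lambda=0$, and its second derivative has the form $z(1-z)\le1/4$.

## 3 Related work

We know of no other proof of [2, Theorem 6]. Its perturbation step is akin to the simulation lemma of Kearns and Singh [7]. Its statistical step uses the Chen bound, whose derivation has been questioned by Meggendorfer, Weininger and Wienhöft [10]. We do not use that bound.

Saving one factor of the horizon is familiar in reinforcement learning. Azar, Munos and Kappen [1] do so through Bernstein's inequality and a variance recursion, and Zurek and Chen [12] obtain sharp logarithmic factors. These upper bounds concern sample sizes fixed in advance, whereas here both the counts and $B$ are random.

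Our ingredients have clear precedents. Tilting a chain by a positive harmonic function is Doob's transform [4]. Birrell, Katsoulakis and Rey-Bellet [3] bound model error by relative entropy accumulated up to a stopping time. Lemma 1 is a variant of that idea, in which a single linear test replaces the relative entropy of each row.

The closest statistical work is by Kueffner, Meggendorfer, Weininger and Wienhöft [8]. They apply Ville's inequality to a likelihood ratio at each state, and then solve a robust model numerically. Lemma 2(b) is the known mixture bound used there and by Jonsson et al. [6]. Theorem 1(b) could also be assembled from that bound, the chain rule for relative entropy and Pinsker's inequality. The step we have not seen elsewhere is to take the Doob transform itself as the test at each state, which gives Theorem 1(a).

## 4 Problem statement

We want a condition on the sample such that, with probability at most $\delta$, the condition holds and $|\gamma-\hat\gamma|>\varepsilon$. Theorem 6 of [2] asserts this guarantee, for each CTL property, with the offsets
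$$\alpha_i=\frac{n_i^2\,\varepsilon}{10\,k_i^2\max_jn_{ij}}\tag{3}$$
and the condition that every state $i$ satisfies
$$n_i\ge\Bigl(\frac{11}{10}B\Bigr)^2\,\frac{2L}{\varepsilon^2}\,V_i,\qquad V_i=\max_j\Bigl[\tfrac14-\bigl(|\tfrac12-p_{ij}|-\tfrac23\varepsilon\bigr)^2\Bigr].\tag{4}$$

The next two examples refute this assertion. Both use $N$ traces from $s_0=0$ and any fixed $\delta$. In both, the probability that (4) holds and the error exceeds $\varepsilon$ tends to $1$.

*Example 1 (the offsets are too large).* State $0$ moves to absorbing states $1$ and $2$ with probabilities $9\cdot10^{-5}$ and $10^{-5}$, and loops otherwise. Take $\varepsilon=1/10$ and $\varphi=\mathbf F\{1\}$, so that $\gamma=9/10$.

We have $n_0=N$, and (3) gives $\alpha_0\ge N/900$. Hence $B\le(N+3\alpha_0)/(2\alpha_0)\le452$. Almost surely all three counts $n_i$ tend to infinity, so (4) holds for all large $N$. Almost surely we also have $n_{01}\le\alpha_0$ for all large $N$, and then
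$$\hat\gamma=\frac{n_{01}+\alpha_0}{n_{01}+n_{02}+2\alpha_0}\le\frac23<\gamma-\varepsilon .$$

*Example 2 (the threshold is too small).* Let $r$ be a large even integer. State $0$ moves uniformly to one of $k=r^2$ absorbing states, so $B=1$ and $L=\log(2/\delta)$. Take $\varepsilon=r^{-4}$, $N=r^7$, and any offset with $k\alpha_0\le N$. This allows (3) and all smaller offsets.

By Chebyshev's inequality, with probability $1-O(r^{-3})$ every absorbing state $j$ has $n_j=n_{0j}\in[r^5/2,\,2r^5]$. Then $V_0\le2r^{-2}+\varepsilon$ and $V_j\le\varepsilon$. So (4) asks for $O(r^6)$ observations at $0$ and $O(r^4)$ at each $j$, and it is satisfied.

Let $\varphi$ be the property of reaching a fixed half of the absorbing states. Then $\hat\gamma-\gamma=(K-N/2)/(N+k\alpha_0)$, where $K$ is binomial with parameters $N$ and $1/2$. An error of at most $\varepsilon$ requires $|K-N/2|\le2r^3=o(\sqrt N)$. By the central limit theorem, this has probability tending to $0$.

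The first failure arises because the smoothing error is also amplified by $B$. The second arises because [2, Section 6.4] bounds the largest error in a row, but then uses the bound for the sum of the errors.

We replace (3) and (4) by the following conditions, required at stochastic states only:
$$k_i\alpha_i\le\frac{\varepsilon\,n_i}{11B},\tag{5}$$
$$n_i\ge\Bigl(\frac{11}{10}\Bigr)^2B\,\frac{L}{2\varepsilon^2}.\tag{6}$$
Since $\max_jn_{ij}\ge n_i/k_i$, formula (3) satisfies (5) once its $\varepsilon$ is replaced by the local accuracy $10\varepsilon/(11B)$. Condition (6) is (4) with $V_i$ replaced by its upper bound $1/4$ and with one factor $B$ removed.

## 5 Learning for the full CTL logic

For a positive vector $u$ indexed by $S$, define the *score* of a transition by
$$g^u(i,j)=\log\frac{u_j}{(Au)_i}.$$
The only transition from a non-stochastic state has score $0$.

### 5.1 Conditioning and a telescoping sum

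**Lemma 1.** *For every CTL property $\varphi$, written as in Section 2.1, and every $\lambda\in\mathbb R$, there is a vector $u$ with entries between $1$ and $e^\lambda$, depending only on $A,\varphi,\lambda$, with the following property. If $\hat A$ has the support of $A$, $d\ge0$, and $\sum_j\hat a_{ij}\,g^u(i,j)\le d$ for all stochastic $i$, then*
$$\lambda(\hat\gamma-\gamma)\le\lambda^2/8+B(\hat A)\,d.$$

*Proof.* Let $Y_0=s_0,Y_1,\dots$ be a run of $\hat A$, and let $Z$ be the indicator that it satisfies $\varphi$.

For $\varphi=S_1\mathbf US_2$, set
$$u_i=1+(e^\lambda-1)\,\mathbb P_i^A(\varphi).$$
Let $\tau$ be the first time $t\geq0$ at which $Y_t$ is outside $D=S_1\cap R_*(S_2)$. By (1), $\mathbb E\tau\le B$. On $D$ we have $Au=u$, by the Markov property. Outside $D$, the vector $u$ equals $e^\lambda$ on $S_2$ and $1$ elsewhere. Also, $Z=1$ exactly when $Y_\tau\in S_2$. The scores therefore telescope:
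$$\sum_{t<\tau}g^u(Y_t,Y_{t+1})=\lambda Z-\log(1-\gamma+\gamma e^\lambda).\tag{7}$$
For $\varphi=\mathbf XS_2$, identity (7) holds with $\tau=1\le B$ and with $u$ equal to $e^\lambda$ on $S_2$ and $1$ elsewhere.

Take expectations in (7). The event $\{t<\tau\}$ is determined by $Y_0,\dots,Y_t$, so the left side has expectation at most $d\,\mathbb E\tau\le Bd$. By (2), the right side has expectation at least $\lambda\hat\gamma-\lambda\gamma-\lambda^2/8$. □

### 5.2 PAC bounds for the scores

Let $L_i=L+(k_i-1)\log(n_i+1)$. Part (b) below is needed only for the guarantee on all properties at once.

**Lemma 2.** *Let $i$ be a stochastic state.*

*(a) For each fixed positive $u$, with probability at least $1-e^{-L}$, we have $\sum_jn_{ij}\,g^u(i,j)\le L$ at all times.*

*(b) With probability at least $1-e^{-L}$, we have $\sum_jn_{ij}\,g^u(i,j)\le L_i$ at all times and for all positive $u$.*

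*Proof.* For a distribution $q$ on the successors of $i$, let $M^q=\prod_j(q_j/a_{ij})^{n_{ij}}$. An observation from $i$ multiplies $M^q$ by a factor of conditional mean $\sum_jq_j=1$, and other observations leave it unchanged. So $M^q$ is a nonnegative martingale starting at $1$. For $q_j=a_{ij}u_j/(Au)_i$ we have $\log M^q=\sum_jn_{ij}\,g^u(i,j)$, and Ville's inequality gives (a).

For (b), let $\bar M$ be the average of $M^q$ over $q$ uniform in the simplex. It is again such a martingale. As a function of $q$, the quantity $M^q$ is proportional to the multinomial probability of the counts $(n_{ij})_j$. That probability is at most $1$, and by Dirichlet's integral its average is $\binom{n_i+k_i-1}{k_i-1}^{-1}\ge(n_i+1)^{1-k_i}$. Hence $M^q\le(n_i+1)^{k_i-1}\bar M$ for all $q$. Apply Ville's inequality to $\bar M$. □

### 5.3 A matrix accurate for all CTL properties

**Theorem 1.** *(a) For every CTL property $\varphi$, the following holds with probability at least $1-\delta$. At every time at which all stochastic states satisfy (5) and (6),*
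$$|\gamma(A,\varphi)-\gamma(\hat A,\varphi)|\le\varepsilon .$$

*(b) If $L$ is replaced by $L_i$ in (6), then with probability at least $1-\delta$ this holds for all CTL properties simultaneously.*

*Proof.* Let $\varepsilon_0=10\varepsilon/11$, and take the two vectors $u$ given by Lemma 1 for $\lambda=\pm4\varepsilon_0$. They do not depend on the sample. With probability at least $1-2m_{\rm stoch}e^{-L}=1-\delta$, the bound of Lemma 2(a) holds for both vectors at all stochastic states.

On this event, consider a time at which (5) and (6) hold. These conditions read $k_i\alpha_i/n_i\le\varepsilon_0/(10B)$ and $L/n_i\le2\varepsilon_0^2/B$. Since $|g^u|\le4\varepsilon_0$,
$$\sum_j\hat a_{ij}\,g^u(i,j)\le\frac{L+4\varepsilon_0k_i\alpha_i}{n_i+k_i\alpha_i}\le\frac{2.4\,\varepsilon_0^2}{B}.$$
Lemma 1, for both signs of $\lambda$, gives $4\varepsilon_0|\hat\gamma-\gamma|\le2\varepsilon_0^2+2.4\,\varepsilon_0^2$. That is, $|\hat\gamma-\gamma|\le1.1\,\varepsilon_0=\varepsilon$.

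For (b), make the same computation on the events of Lemma 2(b), which do not depend on $\varphi$. □

Part (a) has the order of quantifiers of [2, Theorem 6]. Part (b) meets the stronger specification of [2, Section 4], which bounds the maximum error over all properties. The randomness of $B$ costs nothing, because $\lambda$ does not depend on $B$.

### 5.4 Algorithm

Set $\alpha_i=1$. Draw traces until (5) and (6) hold at all stochastic states, and output $\hat A$. Theorem 1 applies at this stopping time.

If every stochastic state is reachable from $s_0$, the algorithm terminates almost surely. Indeed, a trace contains a transition from any given such state with positive probability. So $n_i\to\infty$, $\hat A\to A$ and $B(\hat A)\to B(A)<\infty$. The version with $L_i$ also terminates, since $L_i=o(n_i)$.

## 6 Evaluation and Discussion

This section assesses the strength of Theorem 1. None of it is needed for the proof above.

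### 6.1 Comparison with the printed threshold

The right side of (4) is $4BV_i$ times that of (6). The next result lists the situations in which this ratio can be below $1$.

**Proposition 1.** *Assume $\varepsilon\le1/2$ and $B\ge2$. Let $i$ be a stochastic state satisfying (5), let $j$ be a most frequent successor of $i$, and let $p=p_{ij}$. Then (4) implies (6) at $i$, unless*

*(i) $p<1/(2B)$, or*

*(ii) $p>1-1/(2B)$, $j\neq i$, and either $j$ is absorbing or the successors of $i$ are exactly $i$ and $j$.*

*Proof.* Since $(x-y)^2\le\max(x^2,y^2)$ for $x,y\ge0$, we have $V_i\ge\min\{p(1-p),5/36\}$. If $1/(2B)\le p\le1-1/(2B)$, this gives $4BV_i\ge1$.

It remains to rule out that $p>1-1/(2B)$ while (ii) fails. In that case, (5) gives
$$1-\hat a_{ij}\le1-p+k_i\alpha_i/n_i<1/B.$$
Let $T=S\setminus\{i,j\}$. State $i$ has a successor in $T$ and $j$ is not absorbing, so $R_*(T)=\{i,j\}$. If $j$ has a successor in $T$, then $\ell_T=1$, and leaving from $i$ in one step has probability at most $1-\hat a_{ij}$. Otherwise $\ell_T=2$, and leaving from $j$ within two steps requires $j\to i\to T$, which again has probability at most $1-\hat a_{ij}$. Either way $B\ge1/(1-\hat a_{ij})>B$, a contradiction. □

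Case (i) is impossible when $k_i\le2B$, and in particular when $k_i\le4$.

In an irreducible chain with $m\ge3$, some state has stationary probability at most $1/m$, hence mean return time at least $m$. By (1), $B\ge m-1$. So $B\ge2$, case (i) is impossible, and no state is absorbing. Suppose also that no state has as successors itself and exactly one other state. Then for $\varepsilon\le1/2$, Theorem 1(a) proves [2, Theorem 6] with its printed threshold, and only the offsets are corrected.

### 6.2 Keeping the variance discount

Example 2 shows that (4) can fail for diffuse rows, as in case (i). In case (ii), or when $B<2$ or $\varepsilon>1/2$, threshold (6) may also exceed (4). Apart from Example 2, we do not decide whether (4) suffices there. We can, however, keep a discount for all chains by paying $L_i$ in place of $L$.

Write $v(x)=x(1-x)$ and
$$V_i'=v\bigl(\min\{\tfrac12,\ 1-\max\nolimits_jp_{ij}+\tfrac23\varepsilon\}\bigr).$$
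This equals $V_i$ whenever $\max_jp_{ij}\ge\frac12+\frac23\varepsilon$.

**Theorem 2.** *Theorem 1(b) remains true if its condition on the counts is replaced, at all stochastic states, by $n_i\ge(\frac{11}{10}B)^2\,\frac{2L_i}{\varepsilon^2}\,V_i'$.*

*Proof.* Work on the events of Lemma 2(b), and let $\eta=10\varepsilon/(11B)$. Let $T$ be a nonempty set of successors of $i$ that omits a most frequent one. Put $x=\sum_{j\in T}p_{ij}$ and $y=\sum_{j\in T}a_{ij}$. Taking $u=e^\theta$ on $T$ and $u=1$ elsewhere, and optimizing over $\theta$, we get
$$\frac{L_i}{n_i}\ge x\log\frac xy+(1-x)\log\frac{1-x}{1-y}=\int_x^y\frac{s-x}{v(s)}\,ds .$$
If $|y-x|>\eta$, then, with $\pm$ the sign of $y-x$, this integral strictly exceeds
$$\int_0^\eta\frac{t\,dt}{v(x\pm t)}\ \ge\ \frac{\eta^2}{2v(x\pm2\eta/3)}\ \ge\ \frac{\eta^2}{2V_i'}\ \ge\ \frac{L_i}{n_i},$$
a contradiction. The first step is Jensen's inequality for the convex function $1/v$, and recovers an inequality of Massart [9]. The second uses $x\le1-\max_jp_{ij}$ and $\eta\le\varepsilon$.

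By complementation, each empirical row is within $\eta$ of the true row in total variation. By (5), smoothing adds at most $\eta/10$. Hence $|((\hat A-A)h)_i|\le\varepsilon/B$ for all $i$ and all $h\in[0,1]^S$.

Take $h_i=\mathbb P_i^A(\varphi)$ for $\varphi=S_1\mathbf US_2$, and the indicator of $S_2$ for $\varphi=\mathbf XS_2$. In the notation of Lemma 1,
$$\sum_{t<\tau}\bigl(h_{Y_{t+1}}-(Ah)_{Y_t}\bigr)=Z-\gamma.$$
Taking expectations gives $|\hat\gamma-\gamma|\le(\varepsilon/B)\,\mathbb E\tau\le\varepsilon$. □

### 6.3 Optimality of the bound

Fix $b\geq1$. Let $s_0$ move to each of two absorbing states with probability $1/(2b)$ and loop otherwise, so that $B(A)=b$. Let $\varphi$ be the property of reaching the first absorbing state.

With $n$ observations at $s_0$ and constant offsets, $2\sqrt{n/b}\,(\hat\gamma-\gamma)$ converges to a standard normal variable $G$. For $n\sim cb/\varepsilon^2$ and $\varepsilon\to0$, the failure probability thus tends to $\mathbb P(|G|>2\sqrt c)$. This is at most $\delta$ only if $c\ge(\frac12-o(1))\log(1/\delta)$ as $\delta\to0$. For this estimator, (6) is therefore asymptotically tight up to the factor $(11/10)^2$.

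## 7 Conclusion

A global PAC bound for CTL follows from the telescoping identity (7) and Ville's inequality. The bound corrects the main theorem of [2], holds under adaptive sampling and stopping, and lowers the dependence on the conditioning from quadratic to linear. We leave open whether Theorem 2 holds for each single property with $L$ in place of $L_i$.
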